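# RSE: Causal Inference under High-Dimensional Proportional Hazards beyond Root-$n$ Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing root-$n$ confidence intervals for the treatment effect in a sparse Cox model require far fewer than $\sqrt n$ prognostic covariates, even when the treatment assignment mechanism is known. We propose risk-stratified extrapolation (RSE), which lifts this restriction. When the propensity and censoring models have sparsity $o(\sqrt n/\log p)$, RSE is asymptotically normal at the root-$n$ rate for outcome sparsity $o(n^{1-1/q}/\log p)$, where $q\ge3$ is the number of bounded moments of the design. Sub-Gaussian designs thus allow nearly linear sparsity. When instead the outcome sparsity is $o(\sqrt n/\log p)$, we obtain the efficient limit of Fan, Gao, Li and Lv (2026) under weaker conditions and with no propensity model. Two lower bounds show that the threshold $\sqrt n/\log p$ is sharp. Once the outcome model exceeds it, the efficient limit is unattainable, even in a randomized trial. Once the propensity or censoring model also exceeds it, the root-$n$ rate is unattainable.

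*Running title*: RSE

*Key words*: Cox model; Treatment effect; Sparsity double robustness; Higher-order orthogonality; Frailty; Lower bounds

## 1 Introduction

Observational survival studies usually report a hazard ratio adjusted for baseline covariates. With genomic or electronic health record data, a great many covariates may each have a small effect on survival, although only a few of them drive the choice of treatment or the loss to follow-up. This raises a basic question: *how many* prognostic covariates can be present before root-$n$ inference on the hazard ratio breaks down?

Fan, Gao, Li and Lv (2026), hereafter FGLL, recently combined a sparse Cox model with a logistic propensity model. Let $s_\beta$ be the outcome sparsity, $s_\mu$ the sparsity of their orthogonalization vector, $\Sigma_{\beta\beta}$ the covariate block of the information matrix, and $\tau_n$ the uniform error of the estimated propensity score. Their Theorem 1 gives root-$n$ asymptotic normality when $s_\beta^2\log(np)=o(\sqrt n)$,
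$$
\|\Sigma_{\beta\beta}^{-1}\|_\infty s_\mu s_\beta^2\log(np)=o(\sqrt n),\qquad \tau_n\|\Sigma_{\beta\beta}^{-1}\|_\infty s_\mu s_\beta\sqrt{\log(np)}=o(1),
$$
and the orthogonalization vector satisfies a minimum signal condition. Hence $s_\beta$ must be $o(n^{1/4})$ however accurate the propensity score is.

A sharper analysis can raise $n^{1/4}$ to about $\sqrt n$, but there it meets a real obstacle. The unestimated part of the risk score acts as a frailty, which attenuates the hazard ratio even under randomization (Gail et al., 1984). This bias is quadratic in the outcome model error, so it is of order $s_\beta\log p/n$ and is not reduced by a good propensity model.

Our approach uses the *shape* of this bias. Among subjects with nearly the same estimated risk score, the treated cumulative hazard is very nearly a polynomial in the control cumulative hazard, and the slope at the origin is exactly the conditional hazard ratio. Extrapolating from a fixed number of time points therefore removes the bias to any prescribed order, while the variance stays of order $1/n$.

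### 1.1 Our contributions

We make three contributions. Let $s_w$ be the combined sparsity of the propensity and censoring models, and let $s^*=\sqrt n/\log(np)$.

First, Theorem 1, our main result, gives Wald intervals of root-$n$ length when $s_w=o(s^*)$ and $s_\beta\log(np)=o(n^{1-1/q})$. It imposes no product condition on the sparsities and no structure on the inverse information matrix. The relative risks need not be bounded.

Second, Theorem 2 gives an estimator with the same limit distribution as in FGLL when $s_\beta=o(s^*)$. It keeps a subset of their regularity conditions. It drops the propensity model, both displayed rate conditions, and the sparsity and minimum signal conditions on the orthogonalization vector.

Third, Theorem 3 gives matching impossibility results. Under the conditions of Section 4.1, for $p\ge n^{1+\epsilon}$ and $s_\beta\log p=o(n^{1-1/q})$, the three theorems determine what can be achieved uniformly:

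| | $s_w\ll s^*$ | $s_w\gg s^*$ |
|---|---|---|
| $s_\beta\ll s^*$ | efficient root-$n$ inference | efficient root-$n$ inference |
| $s_\beta\gg s^*$ | root-$n$ inference, but not efficient | no root-$n$ inference |

### 1.2 Related works

Debiased inference for sparse Cox models was developed by Fang et al. (2017), Yu et al. (2021) and Kong et al. (2021). Van Lancker et al. (2023) select variables from outcome, exposure and censoring models, the same three models used here. These methods rest on first-order orthogonality. We know of no earlier root-$n$ interval for the Cox treatment effect with $p\gg n$ and $s_\beta\gg\sqrt n$. Hou et al. (2023) obtained doubly robust rates under additive hazards, whose treatment effect is not attenuated by omitted balanced covariates.

For average treatment effects, one very sparse model is known to suffice; see Athey et al. (2018), Bradic et al. (2019), Wang and Shah (2020) and Liu et al. (2023). Our debiasing of the inverse probability weights follows the idea of Wang and Shah (2020), with balancing programs like those of Javanmard and Montanari (2014) and Guo et al. (2021). The censoring augmentation is due to Robins and Rotnitzky (1992). The new step is Proposition 2, which reduces the conditional hazard ratio to an inverse probability weighted mean.

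That a frailty has no effect at time zero underlies the identification result of Elbers and Ridder (1982) and the slower-than-root-$n$ estimator of Horowitz (1999). Stratification on a prognostic score was studied by Hansen (2008). Higher-order orthogonality is developed by Mackey et al. (2018) and Bonhomme et al. (2024, 2026). Lemma 1 provides an explicit property of this kind that also eliminates an unknown baseline hazard. Our lower bounds use the sparse mixture method, as in Cai and Guo (2017).

Section 2 describes the model, Section 3 the estimators, and Section 4 the theory. Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $\mathbb E_j$ for the average over fold $I_j$, and $\mathbb E$ for the expectation over a new observation with all estimated quantities held fixed. Let $\|\cdot\|_{P,q}$ be the $L^q(P)$ norm, $\|\cdot\|_{\max}$ the entrywise maximum norm, $e_1$ the first unit vector, $\pi(u)=e^u/(1+e^u)$, $\dot\pi=\pi(1-\pi)$, and $\lambda_n=\sqrt{\log(np)/n}$. The symbol $\lesssim$ hides constants depending only on the tuning constants and on $K$ and $q$ in Section 4.1. We abbreviate "with probability tending to one" as w.h.p.

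## 2 Model setting

Let $D\in\{0,1\}$ be the treatment, $Z\in\mathbb R^p$ the covariates, and $W=(D,Z^\top)^\top$. The failure time $T$ and censoring time $C$ are independent given $W$, and follow-up ends at $\tau$. We observe $n$ independent copies of $(X,\delta,D,Z)$, where $X=\min(T,C,\tau)$ and $\delta=I\{T\le C\wedge\tau\}$. For $t\le\tau$, consider the models
$$
P(T>t\mid W)=\exp\{-\Lambda_0(t)e^{D\theta_0+Z^\top\beta_0}\},\tag{1}
$$
$$
P(D=1\mid Z)=\pi(Z^\top\gamma_0),\tag{2}
$$
$$
P(C\ge t\mid W)=\exp\{-\Gamma_0(t,D)e^{Z^\top\alpha_0}\}.\tag{3}
$$
The cumulative baseline hazards $\Lambda_0$ and $\Gamma_0(\cdot,d)$ are continuous and otherwise unknown. Model (1) is always assumed, and (2)–(3) are assumed only where stated. The target is $\theta_0$, which has the same causal interpretation as in FGLL under SUTVA and ignorability. Put $b_0=(\theta_0,\beta_0^\top)^\top$ and $r_0=e^{\theta_0}$.

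We use the capped sparsity measure of Zhang and Zhang (2014),
$$
s(v)=1+\sum_j\min(1,|v_j|/\lambda_n)\le1+\min(\|v\|_0,\|v\|_1/\lambda_n),
$$
and set $s_\beta=s(\beta_0)$ and $s_w=s(\gamma_0)+s(\alpha_0)$.

Let $Y(t)=I\{X\ge t\}$, $N(t)=I\{X\le t,\delta=1\}$ and $N^c(t)=I\{X\le t,X<\tau,\delta=0\}$. The process $M(t)=N(t)-\int_0^tYe^{W^\top b_0}d\Lambda_0$ is a martingale. Let $\bar w(t,b)$ and $\Omega(t,b)$ be the mean and covariance of $W$ under the law tilted by $Y(t)e^{W^\top b}$. Their empirical versions on $I_j$ are $\bar W_j(t,b)$ and $\hat\Omega_j(t,b)$. The information matrix is
$$
\Sigma=\mathbb E\int_0^\tau\{W-\bar w(t,b_0)\}^{\otimes2}dN(t)=\int_0^\tau\Omega(t,b_0)\,d\mathbb EN(t).\tag{4}
$$
The orthogonalization vector is $\mu_0=\Sigma_{\beta\beta}^{-1}\Sigma_{\beta\theta}$. The efficient variance is $\sigma^2=(\Sigma^{-1})_{11}$, which is asymptotically the variance in Theorem 1 of FGLL.

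## 3 High-dimensional survival treatment effect inference with RSE

### 3.1 Extrapolation within a risk stratum

Fix an integer $q\ge3$ and let $k=q-1$. For an array $F=(F_{d,l})$ of failure probabilities, with $d\in\{0,1\}$ and $1\le l\le k$, put $H_{d,l}=-\log(1-F_{d,l})$ and
$$
\Psi(F)=\sum_{l=1}^k\frac{H_{1,l}}{H_{0,l}}\prod_{l'\ne l}\frac{H_{0,l'}}{H_{0,l'}-H_{0,l}}.\tag{5}
$$
This is the value at zero of the polynomial through the points $(H_{0,l},H_{1,l}/H_{0,l})$.

**Lemma 1.** *Let $V$ be a random variable with values in $[1/L,L]$, let $r,v\in[1/L,L]$, and let $0<x_1<\dots<x_k\le L$. If $F_{d,l}=1-\mathbb E\exp(-r^dx_lV)$, then*
$$
|\Psi(F)-r|\le L'\,\mathbb E|V-v|^q,
$$
*where $L'$ depends only on $L$ and $q$.*

We apply Lemma 1 with $x_l=\Lambda_0(t_l)$ and with $V$ the relative risk within a stratum. Residual heterogeneity of size $\varepsilon$ then causes a bias of order $\varepsilon^q$ rather than $\varepsilon^2$. Formula (5) involves neither $\Lambda_0$ nor the law of $V$.

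### 3.2 Initial parameter estimators

Split the sample into six equal folds $I_1,\dots,I_6$, and split each fold into disjoint pairs $(i,i')$. All three coefficient vectors can be estimated from logistic data $(x,y)$.

- **(T)** For $\vartheta_0=\gamma_0$, take $(x,y)=(Z,D)$.
- **(F)** For $\vartheta_0=b_0$, let $R$ indicate that $X_i\ne X_{i'}$ and the earlier exit is a failure. Take $x=R(W_i-W_{i'})$.
- **(C)** For $\vartheta_0=\alpha_0$, let $R$ indicate that $D_i=D_{i'}$, $X_i\ne X_{i'}$, and the earlier exit is a censoring. Take $x=R(Z_i-Z_{i'})$.

In (F) and (C), set $y=I\{X_i<X_{i'}\}$ if $R=1$ and $y=1/2$ otherwise. In all cases $\mathbb E(y\mid x)=\pi(x^\top\vartheta_0)$. For (F), this is the paired comparison of Holt and Prentice (1974). It holds because
$$
P(X_i<X_{i'},\delta_i=1\mid W_i,W_{i'})=e^{W_i^\top b_0}\int_0^\tau\mathbb E\{Y_i(t)Y_{i'}(t)\mid W_i,W_{i'}\}\,d\Lambda_0(t),
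$$
and the integral is symmetric in $(i,i')$. The same calculation applies to (C).

*Regression coefficients.* From the $m$ logistic observations of each type in $I_1$, compute
$$
\hat\vartheta=\operatorname*{argmin}_\vartheta\ \frac1m\sum_i\{\log(1+e^{x_i^\top\vartheta})-y_ix_i^\top\vartheta\}+L_1\lambda_n\|\vartheta\|_1.\tag{6}
$$
This gives $\hat\gamma$, $\hat b=(\hat\theta,\hat\beta^\top)^\top$ and $\hat\alpha$.

*Times and strata.* Let $t_l$ be the $l/k$ quantile of the observed failure times in $I_1$, and let $t_0=0$. Put $\bar K=2K(K+1)$, and divide $[-\bar K,\bar K]$ into $J=\lceil n^{1/4}\rceil$ equal intervals with midpoints $g_j$. Let $A_j$ be the event that $Z^\top\hat\beta$ lies in the $j$th interval, and let $A=\bigcup_jA_j$.

*Weights.* On $I_2$, compute the Breslow estimator
$$
\hat\Gamma(t,d)=\int_0^t\frac{\mathbb E_2[I\{D=d\}\,dN^c(u)]}{\mathbb E_2[I\{D=d\}Y(u)e^{Z^\top\hat\alpha}]}.\tag{7}
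$$
For $\eta=(\gamma,\alpha,\Gamma)$, with true value $\eta_0$ and estimate $\hat\eta$, define the inverse probability weight
$$
\omega(\eta)=\{1+e^{-(2D-1)Z^\top\gamma}\}\exp\{\Gamma(X,D)e^{Z^\top\alpha}\}.
$$

*Stratum failure probabilities.* Let $\mathbf N=(I\{D=d\}N(t_l))_{d,l}\in\mathbb R^{2k}$. Let $\bar F_j$ be the average of $\omega(\hat\eta)\mathbf N$ over the subjects of $I_2$ in stratum $j$, or zero if there are none. Let $\tilde F_j$ be its Euclidean projection onto
$$
\mathcal K=\{F:\ F_{d,l}-F_{d,l-1}\ge c_0\text{ and }F_{d,k}\le1-c_0\text{ for all }d,l\},\qquad F_{d,0}=0.
$$
The set $\mathcal K$ is convex and compact, and $\Psi$ is smooth on a neighborhood of it.

### 3.3 RSE estimator for survival treatment effect inference

We first linearize (5) in each stratum. On $A_j$, put
$$
Q_0=\Psi(\tilde F_j)-\nabla\Psi(\tilde F_j)^\top\tilde F_j,\qquad Q_1=\nabla\Psi(\tilde F_j)^\top\mathbf N,
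$$
and put $Q_0=Q_1=0$ off $A$. Using $I_3$, define
$$
\hat c(t,d)=\frac{\mathbb E_3[I\{D=d\}Y(t)e^{Z^\top\hat\alpha}\omega(\hat\eta)Q_1]}{\mathbb E_3[I\{D=d\}Y(t)e^{Z^\top\hat\alpha}]},
$$
$$
\varphi(\eta)=Q_0+\omega(\eta)Q_1+\int_0^\tau\hat c(t,D)\{dN^c(t)-Y(t)e^{Z^\top\alpha}\Gamma(dt,D)\}.\tag{8}
$$
The integral in (8) cancels the first-order effect of estimating $\Gamma_0$. The first-order effects of $\hat\gamma$ and $\hat\alpha$ have estimated gradients $\hat\xi_\gamma=\mathbb E_3\partial_\gamma\varphi(\hat\eta)$ and $\hat\xi_\alpha=\mathbb E_3\partial_\alpha\varphi(\hat\eta)$, where $Q_0,Q_1,\hat c$ are held fixed.

We remove these two effects by balancing. Given $m$ fresh logistic observations, an initial estimator $\hat\vartheta$ and a vector $\hat\xi$, solve the convex program
$$
\hat a=\operatorname*{argmin}_{a\in\mathbb R^m}\sum_i|a_i|^3\quad\text{such that}\quad\Big\|\frac1m\sum_ia_i\dot\pi(x_i^\top\hat\vartheta)x_i-\hat\xi\Big\|_\infty\le L_2\lambda_n,\tag{9}
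$$
and set
$$
B=\frac1m\sum_i\hat a_i\{y_i-\pi(x_i^\top\hat\vartheta)\},\qquad\hat v=\frac1{m^2}\sum_i\hat a_i^2\dot\pi(x_i^\top\hat\vartheta).\tag{10}
$$
Let $(B_\gamma,\hat v_\gamma)$ be the result for data (T) on $I_4$ with $\hat\xi_\gamma$. Let $(B_\alpha,\hat v_\alpha)$ be the result for data (C) on $I_5$ with $\hat\xi_\alpha$. With $\hat p=\mathbb E_6I_A$, the RSE estimator and its standard error are
$$
\check r=\frac{\mathbb E_6\varphi(\hat\eta)+B_\gamma+B_\alpha}{\hat p},\qquad\check\theta=\log\check r,\qquad\widehat{\rm se}=\frac{(\hat v_0+\hat v_\gamma+\hat v_\alpha)^{1/2}}{\hat p\,\check r}.\tag{11}
$$
Here $\hat v_0$ is the sample variance of $\varphi(\hat\eta)-\check rI_A$ on $I_6$, divided by $|I_6|$.

### 3.4 Estimators for a very sparse outcome model

When $s_\beta$ is small, neither (2) nor (3) is needed. Split the sample into three equal folds and compute $\hat b$ by (6) on $I_1$. Following Cai et al. (2011), put
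$$
\hat\Sigma=\mathbb E_2\int_0^\tau\{W-\bar W_2(t,\hat b)\}^{\otimes2}dN(t),\qquad\hat u=\operatorname{argmin}\{\|u\|_1:\|\hat\Sigma u-e_1\|_\infty\le L_2\lambda_n\}.
$$
Let $\dot l(b)=\mathbb E_3\int_0^\tau\{W-\bar W_3(t,b)\}dN(t)$ be the partial likelihood score on $I_3$. Define $\check\theta_E$ as the average of $\hat\theta+\hat u^\top\dot l(\hat b)$ over the three cyclic rotations of the folds. Define $\hat\sigma^2$ as the corresponding average of $e_1^\top\hat u$.

A second estimator makes no use of $\mu_0$. Let $(B_b,\hat v_b)$ be the result of (9)–(10) for data (F) on $I_2$ with $\hat\xi=e_1$, and put $\check\theta_B=\hat\theta+B_b$.

Throughout, a quantity left undefined by an empty risk set, an infeasible program or a nonpositive $\check r$ is set to zero. The proofs show that w.h.p. this does not occur.

## 4 Asymptotic properties of RSE

### 4.1 Technical conditions

Fix a constant $K\ge2$. Each theorem states which of the following conditions it uses.

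**Condition 1.** (i) $\|Z\|_\infty\le K$, $|W^\top b_0|\le K$, $\Lambda_0(\tau)\le K$ and $P(X=\tau)\ge1/K$.

(ii) The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\mu_0\|_1\le K$.

**Condition 2.** (i) $\|Z\|_\infty\le K$. For every unit vector $v$, $\operatorname{Var}(Z^\top v)\ge1/K$ and $\|Z^\top v\|_{P,q}\le K$.

(ii) $\|b_0\|_2\le K$ and $1/K\le\Lambda_0(\tau)\le K$.

(iii) $P(D=d\mid Z)\ge1/K$ for $d=0,1$, and $P(C\ge\tau\mid W)\ge1/K$.

**Condition 3.** Models (2) and (3) hold, $|Z^\top\alpha_0|\le K$, and $1/K\le\Gamma_0(\tau,d)\le K$ for $d=0,1$.

For bounded $\theta_0$, Condition 1 follows from Conditions 1(i), 1(iv), 3(iii), 3(iv) and 3(vi) of FGLL. It is not used for RSE. Condition 2 consists of design and positivity requirements. A sub-Gaussian design satisfies its moment bound for every $q$, with $K$ depending on $q$. Condition 3 allows censoring to depend on both treatment and covariates, and $\alpha_0=0$ gives censoring that is independent of the covariates within each arm.

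The tuning constants are fixed in the following order, in terms of $K$ and $q$ only: $L_1$ is large, $c_0$ is small, and $L_2$ is large. All limits are taken along an arbitrary sequence of laws satisfying the stated conditions. They are therefore uniform over the classes defined by those conditions and by bounds on the sparsities.

### 4.2 Asymptotic distributions of the estimators

The rate condition for RSE is
$$
s_w\log(np)=o(\sqrt n),\qquad s_\beta\log(np)=o(n^{1-1/q}).\tag{12}
$$

**Proposition 1.** *Let $s=s(\vartheta_0)$ satisfy $s\lambda_n^2\to0$. Assume Condition 2 for data (F), and Conditions 2–3 for data (T) and (C). Then w.h.p.*
$$
\|\hat\vartheta-\vartheta_0\|_1\lesssim s\lambda_n,\qquad\|\hat\vartheta-\vartheta_0\|_2^2\lesssim s\lambda_n^2.\tag{13}
$$
*For data (F), (13) also holds under Condition 1 if $s\lambda_n\to0$. Under Conditions 2–3 and (12), we further have $\|\hat\Gamma-\Gamma_0\|_\infty^2=O_p(s_w\lambda_n^2)$, and w.h.p. $\Lambda_0(t_l)-\Lambda_0(t_{l-1})\gtrsim1$ for all $l$.*

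Under (12), the $\ell_1$ bound for $\hat\beta$ may diverge, and its $\ell_2$ bound may be much larger than $n^{-1/4}$. The next result shows that such an estimator is still good enough for forming strata.

**Proposition 2.** *Under Conditions 2–3 and (12),*
$$
\mathbb E\{Q_0+\omega(\eta_0)Q_1\}=r_0P(A)+O_p\{(s_\beta\lambda_n^2)^{q/2}+s_w\lambda_n^2+n^{-3/4}\}.
$$

Proposition 2 expresses the hazard ratio as a weighted mean of a bounded, observed variable. The outcome model enters the remainder only through the $q$th power of its error. It remains to account for the estimation of the weights.

**Proposition 3.** *Under Conditions 2–3 and (12), let $\xi_\gamma=\mathbb E\partial_\gamma\varphi(\hat\eta)$ and $\xi_\alpha=\mathbb E\partial_\alpha\varphi(\hat\eta)$. Then*
$$
\mathbb E\varphi(\eta_0)=\mathbb E\varphi(\hat\eta)+\xi_\gamma^\top(\gamma_0-\hat\gamma)+\xi_\alpha^\top(\alpha_0-\hat\alpha)+O_p(s_w\lambda_n^2).
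$$
*Moreover, w.h.p. both gradients satisfy $\|\xi\|_2\lesssim1$ and $\|\hat\xi-\xi\|_\infty\lesssim\lambda_n$.*

The two linear terms in Proposition 3 are what $B_\gamma$ and $B_\alpha$ estimate. This leads to our main result.

**Theorem 1.** *Under Conditions 2–3 and (12),*
$$
(\check\theta-\theta_0)/\widehat{\rm se}\xrightarrow{\mathcal D}N(0,1),\qquad\widehat{\rm se}=O_p(n^{-1/2}).
$$
*Hence the Wald interval based on $\check\theta$ and $\widehat{\rm se}$ has asymptotically exact coverage and length $O_p(n^{-1/2})$.*

For sub-Gaussian designs, Theorem 1 allows $s_\beta\log(np)\le n^{1-\epsilon}$ for any fixed $\epsilon>0$. The product $s_\beta s_w$ can therefore be far larger than $n$. If $q\ge4$ and $\|\beta_0\|_1$ is bounded, as FGLL assume, then *no sparsity condition on $\beta_0$ is needed*. Indeed, the first part of (12) gives $s_\beta\log(np)=O(\sqrt{n\log(np)})=o(n^{3/4})$.

**Remark 1.** The proof uses the risk score $g(Z)=Z^\top\beta_0$ only through $\|g\|_{P,2}\le K^2$ and $\|\hat g-g\|_{P,q}=o_p(n^{-1/(2q)})$, where $\hat g(Z)=Z^\top\hat\beta$. Theorem 1 thus also holds in the partially linear Cox model, for any learner $\hat g$ trained on $I_1$ with this accuracy.

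We next treat the case in which the outcome model is the very sparse one.

**Theorem 2.** *Assume that $s_\beta\log(np)=o(\sqrt n)$. Models (2) and (3) need not hold.*

*(a) Under Condition 1, $\sqrt n(\check\theta_E-\theta_0)/\sigma\xrightarrow{\mathcal D}N(0,1)$ and $\hat\sigma^2/\sigma^2\to1$ in probability.*

*(b) Under Condition 2, $(\check\theta_B-\theta_0)/\hat v_b^{1/2}\xrightarrow{\mathcal D}N(0,1)$ and $\hat v_b=O_p(1/n)$.*

Part (a) covers the setting of Theorem 1 of FGLL with the same variance, and squares the permitted outcome sparsity. Part (b) keeps the root-$n$ rate with no assumption on $\mu_0$. Together with Theorem 1, it shows that under Conditions 2–3 and $s_\beta\log(np)=o(n^{1-1/q})$, root-$n$ inference is possible whenever
$$
\min(s_\beta,s_w)\log(np)=o(\sqrt n).
$$

### 4.3 Sharpness of the sparsity conditions

**Theorem 3.** *Let $K$ be sufficiently large given $q$. Suppose that $p\ge n^{1+\epsilon}$ for some $\epsilon>0$, and that the positive integers $s_n$ satisfy $s_n\log p/\sqrt n\to\infty$. Let $\mathcal P_n$ be the class of laws satisfying Conditions 1–3 in which $Z$ is uniform on $\{-1,1\}^p$ and each of $\beta_0,\gamma_0,\alpha_0$ has at most $s_n$ nonzero entries.*

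*(a) No estimator $\tilde\theta$ satisfies $\sqrt n(\tilde\theta-\theta_0)/\sigma\xrightarrow{\mathcal D}N(0,1)$ uniformly over the laws in $\mathcal P_n$ with $\gamma_0=\alpha_0=0$.*

*(b) Let $\mathcal Q_n$ be either the subclass with $\alpha_0=0$ or the subclass with $\gamma_0=0$. For every estimator $\tilde\theta$ and every $L<\infty$,*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal Q_n}P\{\sqrt n|\tilde\theta-\theta_0|\ge L\}\ge1/2.
$$

Part (a) shows that the sparsity range of Theorem 2(a) cannot be extended, even in a randomized trial with a known covariate law. No estimator can therefore attain the efficient limit throughout the range of Theorem 1. Part (b) shows that the restriction on $s_w$ is needed for the propensity model and for the censoring model separately. In particular, under unrestricted conditionally independent censoring as in FGLL, knowing the propensity score does not move the threshold.

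## 5 Discussion

We have shown that the conditional Cox hazard ratio admits root-$n$ inference when either the outcome model or the pair of weighting models is very sparse. In the second case the outcome model only has to be estimated at a polynomial rate.

Several questions remain. Our results do not cover sparsities of exact order $\sqrt n/\log p$, and we do not claim that the exponent $1-1/q$ is optimal. The censoring construction in Theorem 3(b) uses dropout that precedes all failures, so weaker assumptions may suffice when such dropout is excluded. The user must know which side is very sparse, or else report the union of the two intervals. Finally, this paper is theoretical. We have not optimized the sample splitting or the extrapolation times, and the variance constant of RSE may be large when $q$ is large.

---

# Supplementary Material

Section A proves the theorems and propositions, and Section B proves the lemmas. When working on a fold, we condition on the earlier folds and on the high-probability events already established for them. We write $\rho^2=s_w\lambda_n^2$ and $\Delta=\Gamma_0-\hat\Gamma$.

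## A Proofs of Theorems 1–3 and Propositions 1–3

### A.1 Proof of Theorem 1

We expand the estimator into three conditionally independent sums, bound their variance from below, and apply the Berry–Esseen theorem.

**Step 1.** At $\eta_0$, the integral in (8) has mean zero given $(T,W)$, by (3) and the conditional independence of $T$ and $C$. Thus $\mathbb E\varphi(\eta_0)=\mathbb E\{Q_0+\omega(\eta_0)Q_1\}$. Propositions 2–3 and (12) give
$$
\mathbb E\{\varphi(\hat\eta)-r_0I_A\}+\xi_\gamma^\top(\gamma_0-\hat\gamma)+\xi_\alpha^\top(\alpha_0-\hat\alpha)=o_p(n^{-1/2}).
$$
By Propositions 1 and 3, Lemma 4 applies to $B_\gamma$ and $B_\alpha$. Denoting their noise terms in that lemma by $G_\gamma$ and $G_\alpha$, we obtain
$$
\hat p(\check r-r_0)=G_0+G_\gamma+G_\alpha+o_p(n^{-1/2}),\qquad G_0=(\mathbb E_6-\mathbb E)\{\varphi(\hat\eta)-r_0I_A\}.\tag{A.1}
$$

**Step 2.** On $A_j\cap\{D=1\}$,
$$
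\mathbb E\{\varphi(\eta_0)\mid T,W\}=Q_0+\frac1{\pi(Z^\top\gamma_0)}\sum_{l=1}^k\frac{\partial\Psi(\tilde F_j)}{\partial F_{1,l}}I\{T\le t_l\}.
$$
Its values on $\{t_{k-1}<T\le t_k\}$ and $\{T>t_k\}$ differ by at least $|\partial\Psi(\tilde F_j)/\partial F_{1,k}|$. By (5), this derivative does not vanish on $\mathcal K$, so it is bounded away from zero.

When $|Z^\top\beta_0|\le\bar K$, both events have conditional probability $\gtrsim1$, by Proposition 1 and Condition 2(ii). Chebyshev's inequality gives $P(A)\ge3/4$ and $P(|Z^\top\beta_0|\le\bar K)\ge3/4$. With Condition 2(iii), it follows that $\operatorname{Var}\{\varphi(\eta_0)-r_0I_A\}\gtrsim1$. Section A.6 shows that $\varphi(\hat\eta)$ is bounded and differs from $\varphi(\eta_0)$ by $o_p(1)$ uniformly. Hence the same lower bound holds w.h.p. for $\varphi(\hat\eta)$.

**Step 3.** Condition on $I_1,I_2,I_3$ and on the design points $x_i$ of $I_4$ and $I_5$. The summands of $G_0+G_\gamma+G_\alpha$ are then independent and centered. By Step 2 and Lemma 4, their total variance $v$ is $O_p(1/n)$ and is w.h.p. $\gtrsim1/n$. The sum of their third absolute moments is $O_p(n^{-2})$. The Berry–Esseen theorem and bounded convergence show that $(G_0+G_\gamma+G_\alpha)/\sqrt v\xrightarrow{\mathcal D}N(0,1)$.

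Since $\hat p\ge1/2$ w.h.p., (A.1) gives $\check r-r_0=O_p(n^{-1/2})$. The law of large numbers for bounded variables and Lemma 4 then give $\hat v_0+\hat v_\gamma+\hat v_\alpha=v+o_p(1/n)$. Finally, $\log\check r-\theta_0=\{1+o_p(1)\}(\check r-r_0)/\check r$. Slutsky's lemma completes the proof. ∎

### A.2 Proof of Theorem 2

The main point in part (a) is that $\hat\Sigma$ has no first-order sensitivity to $\hat b$. Part (b) follows from Lemma 4.

**Part (a).** Let $h=\hat b-b_0$. By Proposition 1, w.h.p. $\|h\|_1\lesssim s_\beta\lambda_n=o(1)$ and $h^\top\Sigma h\lesssim s_\beta\lambda_n^2$.

Along the segment from $b_0$ to $\hat b$, the tilted laws of $W$ have density ratios bounded above and below. Their covariance matrices are therefore comparable. The first derivative of the tilted mean is $\operatorname{Cov}(W,W^\top h)$. The second is the mean of the centered $W$ times the square of the centered $W^\top h$. Since $W$ is bounded,
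$$
\|\bar w(t,\hat b)-\bar w(t,b_0)\|_\infty^2\lesssim h^\top\Omega(t,b_0)h,\tag{A.2}
$$
$$
\|\bar W_3(t,\hat b)-\bar W_3(t,b_0)-\hat\Omega_3(t,b_0)h\|_\infty\lesssim h^\top\hat\Omega_3(t,b_0)h.\tag{A.3}
$$

By Lemma 2 and Condition 1(i), the empirical risk-set means and covariances on $I_2$ and $I_3$, at $b_0$ and at $\hat b$, are w.h.p. within $O(\lambda_n)$ of their population versions. This holds entrywise and uniformly in $t$. Replace them by those versions and apply Lemma 2 again. Since $\mathbb E[\{W-\bar w(t,b_0)\}dN(t)]=0$, we get, entrywise,
$$
\hat\Sigma=\Sigma+\int_0^\tau\{\bar w(t,\hat b)-\bar w(t,b_0)\}^{\otimes2}d\mathbb EN(t)+O(\lambda_n)=\Sigma+O(\lambda_n),
$$
where the last step uses (A.2) and (4). Likewise, $H=\mathbb E_3\int\hat\Omega_3(t,b_0)dN(t)$ satisfies $\|H-\Sigma\|_{\max}\lesssim\lambda_n$.

The vector $u_0=\Sigma^{-1}e_1=\sigma^2(1,-\mu_0^\top)^\top$ has bounded $\ell_1$ norm. It is thus feasible in the program for $\hat u$, so $\|\hat u\|_1\lesssim1$. Consequently,
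$$
\|H\hat u-e_1\|_\infty+\|\Sigma(\hat u-u_0)\|_\infty\lesssim\lambda_n,\qquad(\hat u-u_0)^\top\Sigma(\hat u-u_0)\lesssim\lambda_n.
$$
The last bound and Condition 1(ii) prove that $\hat\sigma^2$ is consistent.

Next, $h^\top Hh\lesssim h^\top\Sigma h+\lambda_n\|h\|_1^2\lesssim s_\beta\lambda_n^2$. By (A.3),
$$
\hat\theta+\hat u^\top\dot l(\hat b)-\theta_0=\hat u^\top\dot l(b_0)+(e_1-H\hat u)^\top h+O(h^\top Hh)=\hat u^\top\dot l(b_0)+o_p(n^{-1/2}).
$$
With all risk-set means evaluated at $b_0$, put $\psi=\int(W-\bar w)dM$. Then
$$
\hat u^\top\dot l(b_0)=u_0^\top\mathbb E_3\psi+(\hat u-u_0)^\top\mathbb E_3\psi-\hat u^\top\mathbb E_3\int(\bar W_3-\bar w)dM.
$$
By the martingale isometry, the last two terms have conditional second moments $O(\lambda_n/n)$ and $O(n^{-1}\mathbb E\sup_t\|\bar W_3-\bar w\|_\infty^2)$. Both are $o(1/n)$.

Averaging over the rotations gives $\check\theta_E-\theta_0=n^{-1}\sum_iu_0^\top\psi_i+o_p(n^{-1/2})$. The summands are independent, bounded and centered, with variance $\sigma^2\ge1/K$. Part (a) follows from the central limit theorem.

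**Part (b).** Lemma 4 with $\hat\xi=\xi=e_1$ gives $\check\theta_B-\theta_0=G+o_p(n^{-1/2})$ and $\hat v_b=O_p(1/n)$. The first coordinate of the constraint (9) gives $m^{-1}\sum_i\hat a_i\dot\pi(x_i^\top\hat b)x_{i1}\ge1/2$ w.h.p. Since $|x_{i1}|\le1$ and $\dot\pi\le1/4$, the Cauchy–Schwarz inequality yields $m\hat v_b\ge1$. The conditional Berry–Esseen argument of Section A.1 completes the proof. ∎

### A.3 Proof of Theorem 3

We hide a weak signal in a random set of coordinates. It is then indistinguishable from a latent variable, which acts as a frailty in part (a) and as a confounder in part (b).

**Step 1.** Take $\tau=2$ without loss of generality. Fix $L_*\ge1$; constants in this proof may depend on $L_*$, except those used to verify Conditions 1–3. Put
$$
\varsigma=L_*/\sqrt n,\qquad s=\min(s_n,\lfloor1/\varsigma\rfloor),\qquad a=\sqrt{\varsigma/s}.
$$
For $S\subset\{1,\dots,p\}$ of size $s$, let $v_S=a1_S$ and $U=U_S=Z^\top v_S$. Then $U$ is symmetric, $|U|\le sa\le1$, $\mathbb EU^2=\varsigma$ and $\mathbb E|U|^3\lesssim\varsigma^{3/2}$.

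Define $P_S$ by (1)–(3) with $\beta_0=v_S$, $\Lambda_0(t)=(t-1)_+$ and $\Gamma_0(t,d)=\kappa_d\min(t,1)$, in one of three cases:

| Case | $\theta_0$ | $\gamma_0$ | $\alpha_0$ | $(\kappa_0,\kappa_1)$ |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $0$ | $(1,1)$ |
| 1 | $-\varsigma$ | $v_S$ | $0$ | $(1,1)$ |
| 2 | $-\varsigma$ | $0$ | $-v_S$ | $(1,2)$ |

Conditions 1(i), 2 and 3 follow from $|U|\le1$ and Khintchine's inequality.

For Condition 1(ii), the tilted law of $W$ has a density relative to the uniform law on $\{0,1\}\times\{-1,1\}^p$ that is bounded above and below. By (4), so are the eigenvalues of $\Sigma$. Changing the sign of $Z_j$ leaves this density unchanged if $j\notin S$, and multiplies it by $1+O(a)$ if $j\in S$. Hence $\mu_0$ is supported on $S$, and $\|\mu_0\|_1\lesssim\sqrt s\|\Sigma_{\beta\theta}\|_2\lesssim sa\le1$. Thus $P_S\in\mathcal P_n$.

Let $\bar P$ be the law under which $Z$ and $(D,X,\delta)$ are independent and have their $P_S$ marginals. It does not depend on $S$. By Lemma 5, the average of $P_S^n$ over $S$ is within total variation distance $o(1)$ of $\bar P^n$.

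**Step 2: part (a).** Use case 0 with $L_*=1$, and suppose that $\tilde\theta$ has the stated uniform limit. Let $P_*$ be the same law with $\beta_0=0$. Regarding $Z$ as the first $p$ terms of an infinite sequence of signs makes $P_*$ a fixed law.

Consider the paths through $P_*$ given by $\theta=1+\varepsilon h_1$ and $d\Lambda=e^{\varepsilon h_2(t)}d\Lambda_0$, with $h_2$ bounded. They lie in the class for small $\varepsilon$, and their scores are $\int\{h_1D+h_2(t)\}dM$. Let $\bar d(t)$ be the first coordinate of $\bar w(t,b_0)$ under $P_*$, and put $\ell=\int(D-\bar d)dM$ and $\sigma_*^2=1/\mathbb E_*\ell^2$. The efficient influence function for $\theta$ is $\sigma_*^2\ell$. Along these paths $\mu_0=0$ and $\sigma\to\sigma_*$, so $\tilde\theta$ is regular with limit $N(0,\sigma_*^2)$.

By van der Vaart (1998, Lemma 25.23), a regular estimator whose limit is centered normal with the efficient variance is asymptotically linear in the efficient influence function. Thus
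$$
\sqrt n(\tilde\theta-1)=n^{-1/2}\sum_i\sigma_*^2\ell_i+o_{P_*}(1).
$$

Let $\Lambda=\Lambda_0(X)e^D$. Then $d\bar P/dP_*$ is the mean over $U$ of $\exp\{U\delta-(e^U-1)\Lambda\}$. Uniformly, this equals $1+n^{-1/2}f+O(n^{-3/4})$, where
$$
f=\tfrac12\{(\delta-\Lambda)^2-\Lambda\}=\int_0^\tau\{\tfrac12-\Lambda_0(t)e^D\}\,dM(t).
$$
The martingale isometry gives
$$
\mathbb E_*(\ell f)=-(e-1)\int_0^\tau\Lambda_0(t)\bar d(t)\{1-\bar d(t)\}\,d\mathbb E_*N(t)<0.
$$
By Le Cam's third lemma, $\sqrt n(\tilde\theta-1)$ has a normal limit with negative mean under $\bar P^n$. Hence $\lim\bar P^n(\tilde\theta\le1)>1/2$. But $P_S^n(\tilde\theta\le1)\to1/2$ uniformly in $S$, which contradicts Step 1.

**Step 3: part (b).** Use case 1 or 2. Let $\phi_d(u)=P_S(D=d,X>1\mid U=u)$. In case 1, $\phi_1=\pi/e$ and $\phi_0=(1-\pi)/e$. In case 2, $\phi_d(u)=\exp(-\kappa_de^{-u})/2$. In both cases, $\nu_d=(\log\phi_d)'(0)$ satisfies $\nu_1-\nu_0=1$.

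Given $X>1$, the likelihood ratio of $(X,\delta)$ under log hazard $u$ against log hazard zero is $\chi(u)=\exp\{u\delta-(e^u-1)(X-1)\}$. Under $\bar P$, the corresponding density given $\{D=d,X>1\}$ is
$$
\frac{\mathbb E\{\phi_d(U)\chi(d\theta_0+U)\}}{\mathbb E\phi_d(U)}=1+\chi'(0)(d\theta_0+\varsigma\nu_d)+\tfrac12\chi''(0)\varsigma+O(\varsigma^{3/2}),
$$
uniformly in $(X,\delta)$. Since $\theta_0=-\varsigma$, the two arms agree up to $O(\varsigma^{3/2})$.

Form $P_0$ from $\bar P$ by giving arm 1 the same conditional law as arm 0 on $\{X>1\}$. Then $\chi^2(\bar P,P_0)=O(\varsigma^3)=o(1/n)$, so the total variation distance between $\bar P^n$ and $P_0^n$ tends to zero.

By the symmetry of $U$, $P_0(D=1)=1/2$. Thus $P_0$ satisfies (1)–(3) with $\theta_0=0$ and $\beta_0=\gamma_0=\alpha_0=0$. Its cumulative baseline hazards are continuous, with terminal values in $[1/e,2e]$, and it has $\mu_0=0$. Hence $P_0\in\mathcal Q_n$.

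The values of $\theta_0$ under $P_0$ and $P_S$ differ by $L_*/\sqrt n$, while $P_0^n$ and the average of $P_S^n$ are at total variation distance $o(1)$. The probabilities under these two laws that $\tilde\theta$ errs by at least $L_*/(2\sqrt n)$ therefore sum to at least $1-o(1)$. Taking $L_*\ge2L$ completes the proof. ∎

### A.4 Proof of Proposition 1

The coefficient bounds follow the convexity argument of van de Geer (2008). We then treat the Breslow estimator and the time points.

*Coefficients.* Let $\mathcal B=\{v:\|v\|_1\le R_1s\lambda_n,\ \|v\|_2\le R_2\sqrt s\lambda_n\}$. The logistic loss is 1-Lipschitz in $x^\top v$, and $\|x\|_\infty\le2K$. By symmetrization, contraction and the bounded differences inequality, the centered empirical loss difference between $\vartheta_0+v$ and $\vartheta_0$ is w.h.p. at most $L_0R_1s\lambda_n^2$ in absolute value, uniformly on $\mathcal B$. Here $L_0$ depends only on $K$. By Lemma 3, for large $n$ the population loss difference is at least $c\|v\|_2^2$ on $\mathcal B$, with $c$ independent of $R_1$ and $R_2$.

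At most $s$ entries of $\vartheta_0$ exceed $\lambda_n$ in absolute value, and the others have $\ell_1$ norm at most $s\lambda_n$. Therefore
$$
\|\vartheta_0+v\|_1-\|\vartheta_0\|_1\ge\|v\|_1-2\sqrt s\|v\|_2-2s\lambda_n.
$$
Write $\|v\|_1=z_1s\lambda_n$ and $\|v\|_2=z_2\sqrt s\lambda_n$. The increase in the objective (6), divided by $s\lambda_n^2$, is at least
$$
cz_2^2+L_1(z_1-2z_2-2)-L_0R_1\ge cz_2^2/2+L_1z_1-L_0R_1-L_3,
$$
where $L_3=2L_1^2/c+2L_1$. Take $L_1\ge2L_0$, $R_1>L_3/L_0$, and $R_2^2>2(L_0R_1+L_3)/c$. The bound is then positive on the boundary of $\mathcal B$, and convexity gives (13).

*Breslow estimator.* By (12) and (13), $Z^\top(\hat\gamma-\gamma_0)$ and $Z^\top(\hat\alpha-\alpha_0)$ are uniformly $o(1)$ w.h.p. Condition 2 gives $P(D=d,X=\tau)\gtrsim1$, so the denominators in (7) are w.h.p. bounded below, at both $\hat\alpha$ and $\alpha_0$.

Replacing $\hat\alpha$ with $\alpha_0$ thus changes (7) by at most a constant times $\mathbb E_2|Z^\top(\hat\alpha-\alpha_0)|=O_p(\rho)$. At $\alpha_0$, the estimation error coincides w.h.p. with a martingale whose predictable variation is $O_p(1/n)$. Lenglart's inequality bounds it uniformly by $O_p(n^{-1/2})$. Hence $\|\Delta\|_\infty=O_p(\rho)$.

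*Time points.* Condition 2 gives $\mathbb EN(\tau)\gtrsim1$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EN(t_l)-\mathbb EN(t_{l-1})=\mathbb EN(\tau)/k+o_p(1)$. For any $L$, the left side is at most
$$
P(|W^\top b_0|>L)+e^L\{\Lambda_0(t_l)-\Lambda_0(t_{l-1})\}.
$$
The first term is $O(L^{-2})$, so a large fixed $L$ proves the last claim. ∎

### A.5 Proof of Proposition 2

We apply Lemma 1 in each stratum after truncating the residual risk, and then bound the linearization error. Strata of probability zero are ignored.

Let $p_j=P(A_j)$ and $F_j=\mathbb E\{\omega(\eta_0)\mathbf N\mid A_j\}$. By (1)–(3),
$$
(F_j)_{d,l}=1-\mathbb E[\exp\{-r_0^d\Lambda_0(t_l)e^{Z^\top\beta_0}\}\mid A_j].
$$
On $A_j$, put $U=Z^\top\beta_0-g_j$ and $\varepsilon_j=\mathbb E\{\min(1,|U|^q)\mid A_j\}$. Since $|U|\le|Z^\top(\hat\beta-\beta_0)|+\bar K/J$, Condition 2(i) and (13) give
$$
\sum_jp_j\varepsilon_j\lesssim(s_\beta\lambda_n^2)^{q/2}+n^{-3/4}.\tag{A.4}
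$$

Let $U^\circ$ be $U$ truncated to $[-1,1]$. Define $F_j^\circ$ as $F_j$ with $e^{Z^\top\beta_0}$ replaced by $V=e^{g_j+U^\circ}$. Then $\|F_j-F_j^\circ\|_2\lesssim P(|U|>1\mid A_j)\le\varepsilon_j$. The variable $V$ is bounded above and below, so Proposition 1 gives $F_j^\circ\in\mathcal K$ for a small enough $c_0$. Lemma 1 with $v=e^{g_j}$ gives $|\Psi(F_j^\circ)-r_0|\lesssim\varepsilon_j$.

Taylor's theorem on the convex set $\mathcal K$ now yields
$$
\mathbb E\{Q_0+\omega(\eta_0)Q_1\mid A_j\}=\Psi(\tilde F_j)+\nabla\Psi(\tilde F_j)^\top(F_j-\tilde F_j)=r_0+O(\varepsilon_j+\|\tilde F_j-F_j^\circ\|_2^2).
$$
Projection onto $\mathcal K$ is a contraction, and $\mathcal K$ is bounded. Hence $\|\tilde F_j-F_j^\circ\|_2^2\lesssim d_j+\varepsilon_j$, where $d_j=\min(1,\|\bar F_j-F_j\|_2^2)$. In view of (A.4), it remains to bound $\sum_jp_jd_j$.

Let $\hat p_j=\mathbb E_2I_{A_j}$, and let $\bar F_j^*$ be $\bar F_j$ computed with the true weights. These weights are bounded. Conditioning on the stratum labels shows that $\sum_j\hat p_j\|\bar F_j^*-F_j\|_2^2$ has expectation $O(J/n)$. Moreover,
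$$
|\omega(\hat\eta)-\omega(\eta_0)|\lesssim|Z^\top(\hat\gamma-\gamma_0)|+|Z^\top(\hat\alpha-\alpha_0)|+\|\Delta\|_\infty.
$$
By Jensen's inequality and Proposition 1,
$$
\sum_j\hat p_j\|\bar F_j-\bar F_j^*\|_2^2\lesssim\mathbb E_2\{\omega(\hat\eta)-\omega(\eta_0)\}^2=O_p(\rho^2).
$$
Finally, $p_j\le2\hat p_j+2(\hat p_j-p_j)^2/p_j$, and the last term has expectation $O(1/n)$. Since $d_j\le1$, we conclude that $\sum_jp_jd_j=O_p(\rho^2+J/n)$. This completes the proof. ∎

### A.6 Proof of Proposition 3

We expand $\varphi$ to second order and show that the term linear in $\Delta$ is negligible.

Let $\hat S(t,d)$ be the denominator of $\hat c(t,d)$. Define $S^*$ and $c^*$ as $\hat S$ and $\hat c$ with $\mathbb E$ in place of $\mathbb E_3$. The variable $\omega(\hat\eta)Q_1$ is bounded and $S^*\gtrsim1$. Lemma 2 therefore gives, w.h.p.,
$$
\|\hat S-S^*\|_\infty+\|\hat c-c^*\|_\infty\lesssim\lambda_n.\tag{A.5}
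$$
Both $\hat c$ and $c^*$ are ratios of functions with bounded supremum norm and total variation, and their denominators are bounded below. They thus have bounded supremum norm and total variation. Integration by parts gives
$$
\Big|\int_0^Xc(t,D)\Delta(dt,D)\Big|\lesssim\|\Delta\|_\infty,\qquad c\in\{\hat c,c^*\}.\tag{A.6}
$$

The variable $\varphi(\eta)$ depends on $\eta$ through four scalars: $Z^\top\gamma$, $Z^\top\alpha$, $\Gamma(X,D)$ and $\int_0^X\hat c(t,D)\Gamma(dt,D)$. Between $\hat\eta$ and $\eta_0$ these scalars are bounded. So are $\varphi$ and its first two derivatives with respect to them. By Proposition 1 and (A.6), the increments of the four scalars are uniformly $o_p(1)$ and have mean square $O_p(\rho^2)$. This proves the claims used in Step 2 of Section A.1, and gives
$$
\mathbb E\varphi(\eta_0)-\mathbb E\varphi(\hat\eta)=\xi_\gamma^\top(\gamma_0-\hat\gamma)+\xi_\alpha^\top(\alpha_0-\hat\alpha)+\mathbb E\mathcal T(\hat c)+O_p(\rho^2),
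$$
where
$$
\mathcal T(c)=\int_0^\tau Y(t)e^{Z^\top\hat\alpha}\{\omega(\hat\eta)Q_1-c(t,D)\}\Delta(dt,D).
$$

The definition of $\hat c$ gives $\mathbb E_3\mathcal T(\hat c)=0$. Hence
$$
\mathbb E\mathcal T(\hat c)=(\mathbb E-\mathbb E_3)\mathcal T(c^*)+\sum_{d=0}^1\int_0^\tau(\hat c-c^*)(\hat S-S^*)(t,d)\,\Delta(dt,d).
$$
The function $\mathcal T(c^*)$ is determined by $I_1$ and $I_2$, and is $O(\|\Delta\|_\infty)$ by (A.6). The first term is therefore $O_p(\rho/\sqrt n)$. The second is $O_p(\lambda_n^2)$ by (A.5), since $\Delta$ has bounded total variation. Both are $O_p(\rho^2)$, which proves the expansion.

Each of $\partial_\gamma\varphi(\hat\eta)$ and $\partial_\alpha\varphi(\hat\eta)$ is a bounded scalar times $Z$. Condition 2(i) then gives $\|\xi\|_2\lesssim1$. Replacing $\hat c$ with $c^*$ changes these derivatives by $O(\lambda_n)$ in supremum norm. After this replacement, Lemma 2 applies on $I_3$ and gives $\|\hat\xi-\xi\|_\infty\lesssim\lambda_n$. ∎

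## B Some key lemmas and their proofs

### B.1 Proof of Lemma 1

We write the treated cumulative hazard as a function of the control cumulative hazard and bound its $q$th derivative by cumulants. Constants in this proof depend only on $L$ and $q$.

Let $\kappa(x)=-\log\mathbb Ee^{-xV}$ and $\varepsilon=(\mathbb E|V-v|^q)^{1/q}\le L$. For $0\le x\le L^2$, the derivative $\kappa^{(j)}(x)$ is, up to sign, the $j$th cumulant of $V$ under the law tilted by $e^{-xV}$. This tilt has bounded density, and cumulants of order at least two are invariant under shifts. Hence
$$
1/L\le\kappa'(x)\le L,\qquad|\kappa^{(j)}(x)|\lesssim\varepsilon^j\quad(2\le j\le q).
$$

Put $\phi(u)=\kappa\{r\kappa^{-1}(u)\}$ on $[0,\kappa(L)]$. Then $H_{1,l}=\phi(H_{0,l})$ and $\phi(0)=0$. With $x=\kappa^{-1}(u)$, we have $\phi'(u)=r\kappa'(rx)/\kappa'(x)$, so $\phi'(0)=r$.

Differentiate repeatedly using $d/du=\kappa'(x)^{-1}d/dx$. By induction, for $i\ge1$ the derivative $\phi^{(i+1)}$ is a finite sum of terms of the following form: a bounded factor times a product of derivatives $\kappa^{(j_\nu)}$, evaluated at $x$ or $rx$, with $j_\nu\ge2$ and $\sum_\nu(j_\nu-1)=i$. For $i=q-1$, each $j_\nu$ is at most $q$ and $\sum_\nu j_\nu\ge q$. Thus $|\phi^{(q)}|\lesssim\varepsilon^q$.

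The function $\chi(u)=\phi(u)/u=\int_0^1\phi'(zu)\,dz$ satisfies $\chi(0)=r$ and $|\chi^{(k)}|\lesssim\varepsilon^q$. The quantity $\Psi(F)$ is the value at zero of its Lagrange interpolant at $H_{0,1},\dots,H_{0,k}$. The interpolation remainder formula gives
$$
|\Psi(F)-r|\le\frac{\sup|\chi^{(k)}|}{k!}\prod_{l=1}^kH_{0,l}\lesssim\varepsilon^q.\qquad∎
$$

### B.2 Lemma 2 and its proof

Lemma 2 controls risk-set averages. Taking $t=0$ covers ordinary averages.

**Lemma 2.** *Let $(\zeta_i,X_i)$, $i\le m\asymp n$, be independent and identically distributed, with $\zeta_i\in\mathbb R^{p'}$, $\log p'\lesssim\log(np)$ and $\mathbb E\|\zeta\|_\infty^2\lesssim1$. With probability $1-O(1/\log n)$,*
$$
\sup_t\Big\|\frac1m\sum_i\zeta_iY_i(t)-\mathbb E\zeta Y(t)\Big\|_\infty\lesssim\lambda_n.
$$

*Proof.* Given the data, there are at most $m+1$ distinct risk sets. Symmetrization and the maximal inequality for $(m+1)p'$ Rademacher sums bound the expected supremum by $O(\lambda_n)$. The Efron–Stein inequality bounds its variance by $O(1/m)$. Chebyshev's inequality gives the result. ∎

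### B.3 Lemma 3 and its proof

Lemma 3 shows that the three logistic designs are nondegenerate.

**Lemma 3.** *Assume Condition 2 for data (F), and Conditions 2–3 for data (T) and (C). For every unit vector $v$, $\|x^\top v\|_{P,3}\lesssim1$. Moreover, whenever $\|\vartheta-\vartheta_0\|_2\le1$,*
$$
\mathbb E\{\dot\pi(x^\top\vartheta)(x^\top v)^2\}\gtrsim1.\tag{A.7}
$$
*For data (F) under Condition 1, (A.7) holds whenever $\|\vartheta-\vartheta_0\|_1\le1$.*

*Proof.* The predictors $Z^\top\gamma_0$ and $Z^\top\alpha_0$ are bounded, so Condition 2 gives $\|\vartheta_0\|_2\lesssim1$ in all cases.

The standard deviation of $v_1D+Z^\top v_2$ is $\gtrsim|v_1|$ by Condition 2(iii). It is also at least $K^{-1/2}\|v_2\|_2-|v_1|/2$. Hence the eigenvalues of $\operatorname{Var}(W)$ are bounded below. Write $x=R\tilde x$, where $\tilde x$ is $Z$, $W_i-W_{i'}$ or $Z_i-Z_{i'}$, and $R=1$ for (T). Then $\mathbb E(\tilde x^\top v)^2\gtrsim1$ and $\|\tilde x^\top v\|_{P,3}\lesssim1$.

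Let $\mathcal E$ be the event that $|\tilde x^\top\vartheta|$, $|Z_i^\top\beta_0|$ and $|Z_{i'}^\top\beta_0|$ are at most $L$; for (T), only the first is needed. By the inequalities of Chebyshev and Hölder, $\mathbb E\{(\tilde x^\top v)^2I_{\mathcal E^c}\}\lesssim L^{-2/3}$. Fix $L$ so large that $\mathbb E\{(\tilde x^\top v)^2I_{\mathcal E}\}\gtrsim1$. On $\mathcal E$, we have $\dot\pi(\tilde x^\top\vartheta)\gtrsim1$, and $R=1$ has conditional probability $\gtrsim1$:

- For (F), condition on $(W_i,W_{i'})$ and use the event $\{T_i<\tau,\ C_i\wedge C_{i'}\ge\tau\}$.
- For (C), condition on $(Z_i,Z_{i'})$ and use the event $\{D_i=D_{i'}=0,\ C_i<\tau<T_i\wedge T_{i'}\}$.

This proves (A.7).

Under Condition 1, $x^\top\vartheta$ is bounded, so it suffices to bound $\mathbb E(x^\top v)^2$ from below. With $w_i=e^{W_i^\top b_0}$, which is bounded above and below,
$$
\mathbb E(x^\top v)^2=\int_0^\tau\mathbb E[Y_iY_{i'}(w_i+w_{i'})\{(W_i-W_{i'})^\top v\}^2]\,d\Lambda_0\gtrsim\int_0^\tau\{\mathbb E(Y_iw_i)\}^2\,v^\top\Omega(t,b_0)v\,d\Lambda_0.
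$$
Since $\mathbb E(Y_iw_i)\gtrsim1$, the last integral is $\gtrsim v^\top\Sigma v\ge1/K$ by (4). ∎

### B.4 Lemma 4 and its proof

Lemma 4 shows that (10) estimates a linear functional of the initial error, even when the loading vector is dense.

**Lemma 4.** *In the setting of the first part of Lemma 3, let $s=s(\vartheta_0)$ satisfy $s\log(np)=o(\sqrt n)$. Suppose that $(\hat\vartheta,\hat\xi,\xi)$ is independent of the data in (9), and that w.h.p. (13) holds, $\|\xi\|_2\lesssim1$ and $\|\hat\xi-\xi\|_\infty\lesssim\lambda_n$. Then (9) is feasible w.h.p., $m^{-1}\sum_i|\hat a_i|^3=O_p(1)$, and*
$$
B=\xi^\top(\vartheta_0-\hat\vartheta)+G+o_p(n^{-1/2}),\qquad G=\frac1m\sum_i\hat a_i\{y_i-\pi(x_i^\top\vartheta_0)\}.
$$
*The variance $v$ of $G$, given the $x_i$ and $(\hat\vartheta,\hat\xi)$, satisfies $v=O_p(1/n)$ and $\hat v=v\{1+o_p(1)\}$.*

*Proof.* Let $H=\mathbb E\{\dot\pi(x^\top\hat\vartheta)xx^\top\}$ and $a^*=x^\top H^{-1}\xi$. By Lemma 3, $\mathbb E|a^*|^3\lesssim1$. Also, $\mathbb E\{a^*\dot\pi(x^\top\hat\vartheta)x\}=\xi$. Lemma 2 shows that $(a_i^*)$ is feasible w.h.p. for a large $L_2$. Hence $m^{-1}\sum_i|\hat a_i|^3\le m^{-1}\sum_i|a_i^*|^3=O_p(1)$.

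Put $h=\vartheta_0-\hat\vartheta$. Taylor's theorem, the constraint in (9) and Hölder's inequality give
$$
|B-G-\xi^\top h|\lesssim\lambda_n\|h\|_1+\Big(\frac1m\sum_i|\hat a_i|^3\Big)^{1/3}\Big(\frac1m\sum_i|x_i^\top h|^3\Big)^{2/3}=O_p(s\lambda_n^2)=o_p(n^{-1/2}).
$$

The minimizer has $\hat a_i=0$ whenever $x_i=0$, and $y_i$ is binary otherwise. Thus $v=m^{-2}\sum_i\hat a_i^2\dot\pi(x_i^\top\vartheta_0)=O_p(1/n)$. Finally, $\log\dot\pi$ is 1-Lipschitz and $\max_i|x_i^\top h|\lesssim s\lambda_n\to0$ w.h.p. This gives the claim about $\hat v$. ∎

### B.5 Lemma 5 and its proof

Lemma 5 shows that the signal in Section A.3 cannot be detected.

**Lemma 5.** *In each case of Section A.3, the average of $P_S^n$ over all $S$ of size $s$ has chi-square divergence $o(1)$ from $\bar P^n$.*

*Proof.* Let $\mathcal L(u)$ be the density of $(D,X,\delta)$ given $U=u$, relative to its law $\nu$ at $u=0$. For $|u|\le1$, it is bounded above and below and is Lipschitz in $u$, uniformly in $(D,X,\delta)$. Put $\bar{\mathcal L}=\mathbb E_Z\mathcal L(U_S)$. Then
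$$
\int\frac{dP_S\,dP_{S'}}{d\bar P}=1+\int\frac{\operatorname{Cov}_Z\{\mathcal L(U_S),\mathcal L(U_{S'})\}}{\bar{\mathcal L}}\,d\nu.
$$
Given $(Z_j)_{j\in S\cap S'}$, the variables $U_S$ and $U_{S'}$ are independent and identically distributed. The covariance is therefore the variance of a Lipschitz function of $a\sum_{j\in S\cap S'}Z_j$. So the display is at most $1+La^2|S\cap S'|$ for a constant $L$.

Now let $S$ and $S'$ be independent and uniform. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence
$$
1+\chi^2\le\mathbb E\exp(Lna^2|S\cap S'|)\le\exp(s^2e^{Lna^2}/p).
$$
Here $na^2=L_*\sqrt n/s=o(\log p)$ and $s^2\le n\le p^{1/(1+\epsilon)}$. The right side thus tends to one. ∎
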